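# Rate-optimal embedding of random geometric graphs under node corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random geometric graph on $n$ uniform points of the sphere $\mathbb S^{d-1}$, with edge density $p$. An adversary rewires $\eta n$ vertices and makes further changes amounting to a $\gamma$ fraction of the edges. Bangachev and Bresler asked whether the latent points can still be recovered.

For $\mathrm{polylog}(n)\le d\le\sqrt{np}/\log n$, $\gamma\le1/d$, and $\eta$ below a universal constant, we give a polynomial-time algorithm that locates all but an $O(\eta)+o(1)$ fraction of the points within distance
$$\widetilde O\Big(\frac d{np}+\gamma\Big).$$
We prove that this rate is optimal up to logarithmic factors. It does not depend on $\eta$, and for $\gamma=0$ it is the square of the spectral rate. For all dimensions from $\mathrm{polylog}(n)$ to $np/\mathrm{polylog}(n)$, we also estimate the Gram matrix under constant fractions of both kinds of corruption.

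## 1 Introduction

The spherical random geometric graph is a basic model for learning a representation from similarity data. Let $x_1,\dots,x_n$ be independent uniform points of $\mathbb S^{d-1}$, forming the rows of $X\in\mathbb R^{n\times d}$. For $p\le1/2$, the adjacency matrix is
$$A^\circ_{ij}=\mathbf 1\{\sqrt d\,\langle x_i,x_j\rangle\ge t\}\qquad(i\ne j),$$
where $t$ is chosen so that each edge has probability $p$. The *embedding problem* is to recover the points up to a common orthogonal transformation. Throughout, $L=\log n$.

**Recovery rate.** Spectral methods recover the latent geometry when $d$ is below $np$ by a polylogarithmic factor [LS23]. Recovery of the inner products is impossible when $d\gtrsim np\log(1/p)$ [MZ24]. In the recoverable range, spectral guarantees give a per-vertex error of order $\sqrt{d/(np)}$ at best, up to logarithms. They treat edges as noisy measurements. But edges are deterministic functions of the points, so a faster rate may be possible.

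**Question 1.1.** What is the optimal embedding error in high dimension, and can it be attained in polynomial time?

**Robustness.** An *$(\eta,\gamma)$-corruption* $A$ of $A^\circ$ is produced by an adversary who sees the points. It changes arbitrarily all pairs incident to a set $Q$ of at most $\eta n$ vertices, and changes at most $\gamma p\binom n2$ other pairs. Bangachev and Bresler pose embedding under these two kinds of corruption as an open problem [BB24, Section 8.2, Problem 4].

**Question 1.2.** Can a corrupted geometric graph be embedded efficiently, and how much accuracy is lost?

Even if all other points were known, locating one vertex would be halfspace learning with an $\eta$ fraction of adversarial labels. This suggests an error of order $\eta$. We show that this error can be avoided for most vertices.

### 1.1 Results

In the following, $C_0$ is a large universal constant and $\eta_0>0$ is a small one. The algorithms know $d,p,\eta,\gamma$.

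**Theorem 1.3 (Optimal robust embedding).** *Let $L^{C_0}\le d\le\sqrt{np}/L$, $\eta\le\eta_0$ and $\gamma\le1/d$. A randomized polynomial-time algorithm, given any $(\eta,\gamma)$-corruption, outputs unit vectors $y_1,\dots,y_n\in\mathbb R^d$ with the following property. With probability $1-o(1)$, there is an orthogonal matrix $O$ such that*
$$\|y_i-Ox_i\|\le L^{31}\Big(\frac d{np}+\gamma\Big)$$
*for all but $O(\eta+1/L)\,n$ vertices $i$.*

We have not optimized the logarithms. An exceptional set of order $\eta n$ is unavoidable, since the adversary can isolate the corrupted vertices. The rate is also unavoidable.

**Theorem 1.4 (Lower bound).** *Let $L^{C_0}\le d\le np/L^{C_0}$ and $0\le\gamma\le1$. There is an adversary making $(0,\gamma)$-corruptions against which every estimator $(y_i)\subset\mathbb S^{d-1}$ fails in the following sense. With probability $1-o(1)$, for every orthogonal $O$, fewer than $n/100$ vertices satisfy*
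$$\|y_i-Ox_i\|\le\frac1{8L^3}\max\Big\{\frac d{np},\gamma\Big\}.$$

Together these answer both questions, up to logarithms, in the range of Theorem 1.3. To our knowledge the upper bound is new even for $\eta=\gamma=0$.

A weaker guarantee holds for constant $\gamma$, and up to the impossibility threshold within logarithms. Put
$$\nu=L^2\big(d^{-1/2}+\sqrt{d/(np)}\big).$$

**Theorem 1.5 (Robust Gram matrix estimation).** *Let $L^{C_0}\le d\le np/L^{C_0}$, $\gamma\le1/2$ and $\bar\gamma=\gamma+\nu$. Given any $(\eta,\gamma)$-corruption, a semidefinite program outputs $Z$ such that, with probability $1-o(1)$,*
$$\|Z-XX^\top\|_F^2\lesssim\Big(\eta+\bar\gamma\sqrt{\log(e/\bar\gamma)}\Big)\|XX^\top\|_F^2 .$$

**Open problem.** We do not obtain the optimal rate for $\sqrt{np}\ll d\ll np$, for $\gamma\gg1/d$, or for bounded $d$. In the first range the adversary can plant an extra latent direction supported on $Q$. Removing it resembles finding a planted sparse vector, so there may be a computational obstruction. We do not prove one.

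### 1.2 Previous work

**Embedding geometric graphs.** Spectral estimators are analyzed in [AD19, EMP22, LS23]. Reconstruction in fixed dimension is studied in [DDHM21, HJM24], and minimax rates for random dot product graphs in [YL23]. These works assume an uncorrupted graph. Bangachev and Bresler [BB24] study robust *testing* for geometry.

**Node corruptions.** Acharya et al. [AJK+22] studied this corruption model for edge density estimation. Liu and Moitra [LM22] and Ding, Hua, Lindberg, Steurer and Storozhenko [DHL+25] obtain minimax misclassification rates for block models under it.

**Learning from signs.** Fast rates for a single unknown vector are known in one-bit compressed sensing [JLBB13, MM22]. Shrinking bands around a decision boundary are a standard tool in robust halfspace learning [ABL17]. There the measurement vectors are observed. Here they are the unknowns.

### 1.3 Organization

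Section 2 explains the ideas, and Section 3 collects notation and linear algebra. Section 4 states the properties of the random points that we need; they are proved in the appendix. Section 5 presents the algorithm and derives Theorem 1.3 from its two components. Section 6 analyzes the initialization and proves Theorem 1.5. Section 7 analyzes boosting, and Section 8 proves the lower bound.

## 2 Techniques

**Smoothed voting.** Suppose the current positions $y_i$ have root mean square error $\varepsilon$. We predict each edge by a ramp function of $\sqrt d\langle y_i,y_j\rangle-t$, of width $h=\varepsilon\,\mathrm{polylog}(n)$. Vertex $j$ then votes to move $y_i$ towards or away from $y_j$, according to the residual.

Only about $nph$ voters matter for each vertex, so the noise in the vote is $\sqrt{dh/(np)}$. This is smaller than $\varepsilon$ until $\varepsilon\approx d/(np)$. Since $h\gg\varepsilon$, we can linearize the ramp at the *true* points. Every random matrix in the analysis then depends on $X$ alone, and the estimates may depend on the adversary in any way.

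**Errors of the voters.** The voters are as badly placed as the vertex they vote on. Their errors enter through the block matrix with blocks $K_{ij}\,d\,x_jx_i^\top$, where $K$ is the normalized indicator of pairs near the threshold. We show that on tangent vectors $K_{ij}$ may be replaced by $1$ once each vertex lies in $d\,\mathrm{polylog}(n)$ such pairs. The voters' errors then add up to one global linear map, which the same step corrects.

**Corrupted voters.** We stack the votes in an $nd\times n$ matrix and delete indices until its operator norm is $O(\varepsilon n)$. The corrupted voters can then cause an error of only $O(\sqrt\eta\,\varepsilon)$. This is proportional to the *current* error, so it affects the contraction factor and not the final rate.

**Relation to previous works.** Using a spectral certificate to limit corrupted voters is due to [LM22, DHL+25], where labels are discrete. From [DHL+25] we also take the device of counting the mistakes of earlier rounds as corruptions. Deleting indices according to a top singular vector is the filter of [DKK+16], applied to gradients as in [DKK+19]. Our initialization uses a fourth-moment certificate of the kind in [BBH+12, KSS18]. Bounding kernel matrices by decoupling also appears in [KRM25].

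## 3 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. Subscripts by sets denote restriction. Constants in $\lesssim$, $O(\cdot)$ and $c,C$ are universal, and $n$ is large. Set
$$\lambda=n/d,\qquad P_i=I-x_ix_i^\top,\qquad \Phi(y)=yy^\top-\|y\|^2I/d.$$
We use Schur's inequality: $\|\zeta\circ M\|\le\|M\|$ if $\zeta\succeq0$ has diagonal at most $1$. We ignore inverse-polynomial numerical errors, which the estimates tolerate.

**Inner products.** For independent uniform $x,x'$, let $u=\sqrt d\langle x,x'\rangle$. Its density is $\psi(u)\propto(1-u^2/d)^{(d-3)/2}$, and $\mathbb P(u\ge s)\le e^{-s^2/2}$. On $|u|\le10\sqrt L$ the density is within a constant factor of the Gaussian density, and $|(\log\psi)'|\lesssim\sqrt L$. Hence $t\le\sqrt{2L}$ and
$$\kappa:=\mathbb E[u\mathbf 1\{u\ge t\}]\asymp\psi(t)\asymp p\sqrt{\log(1/p)}.$$
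Define $W=(A-p\mathbf 1\mathbf 1^\top)/(\kappa\sqrt d)$, and define $W^\circ$ likewise from $A^\circ$.

**Pseudo-expectations.** A degree-4 pseudo-expectation $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most 4 that is nonnegative on squares and has $\tilde{\mathbb E}1=1$. Finding one subject to linear matrix inequalities is a semidefinite program.

**Lemma 3.1.** *Split the rows and columns of a nonzero matrix $M$ into good and bad. Suppose the good-by-good block has norm at most $\|M\|/2$. Then in any top singular pair $(u,v)$, one of the two vectors has squared mass at least $1/16$ on bad indices.*

*Proof.* We have $\|M\|=u^\top Mv\le\|M\|(\frac12+\|u_{\rm bad}\|+\|v_{\rm bad}\|)$. ∎

In the next two lemmas, $X$ is any matrix with unit rows in $\mathbb R^d$ and $\frac\lambda2I\preceq X^\top X\preceq2\lambda I$. To *align* $X$ with $Y$ is to multiply it on the right by an orthogonal matrix minimizing the Frobenius distance to $Y$. This makes $X^\top Y$ symmetric and positive semidefinite.

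**Lemma 3.2.** *If $\|Y\|\le2\sqrt\lambda$ and $X$ is aligned with $Y$, then $\|X-Y\|\lesssim\|XX^\top-YY^\top\|/\sqrt\lambda$.*

*Proof.* Let $D=XX^\top-YY^\top$ and $B=X^\top Y$, so $B^2=(X^\top X)^2-X^\top DX$. Positive semidefinite matrices satisfy $\|B-B'\|\le\|B^2-B'^2\|/\lambda_{\min}(B')$. Thus $\|B-X^\top X\|\lesssim\|D\|$. Now use $(X-Y)X^\top X=DX-Y(X^\top X-B)$. ∎

**Lemma 3.3.** *Suppose $\|X-Y\|_F\le0.9\,\varepsilon\sqrt n$ and $\|X-Y\|\le\omega\sqrt\lambda$. Suppose also that $L\varepsilon\le\omega$, $L\varepsilon=o(1)$ and $\min\{\omega,\sqrt d\,\varepsilon\}=o(1)$. Remove the at most $n/L^2$ rows with $\|x_i-y_i\|>L\varepsilon$, and assume $X^\top X\succeq\frac\lambda2I$ still holds. Scale the rows of $Y$ to unit length, and align. Then $\|X-Y\|_F\le\varepsilon\sqrt n$ and $\|X-Y\|\lesssim\omega\sqrt\lambda$.*

*Proof.* For unit $x$ we have $\|y\|\cdot\big\|x-y/\|y\|\big\|^2\le\|x-y\|^2$. This gives the Frobenius bound, which alignment preserves. The scaling factors are $1+O(L\varepsilon)$, so scaling adds $O(L\varepsilon\sqrt\lambda)$ to the operator distance. That distance is then both $O(\omega\sqrt\lambda)$ and $o(\sqrt\lambda)$. Apply Lemma 3.2. ∎

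## 4 Statistical properties of the geometric graph

**Lemma 4.1.** *Let $L^{C_0}\le d\le np/L^{C_0}$. With probability $1-o(1)$:*

*(a) $\|W^\circ-XX^\top\|\le\nu\lambda$ and $\|X^\top X-\lambda I\|=o(\lambda)$.*

*(b) $\sum_{j\in J}d\langle g,x_j\rangle^2\lesssim d+|J|L$ for all $J\subseteq[n]$ and all unit $g$.*

*(c) If $d\le\sqrt n/L$, then $\sum_j\langle\Phi(x_j),M\rangle^2\le C_*(n/d^2)\|M\|_F^2$ for all $M$, with $C_*$ universal.*

Writing $x_jx_j^\top=I/d+\Phi(x_j)$, part (c) implies
$$\Big\|\sum_jw_jx_jx_j^\top\Big\|\lesssim\sqrt\theta\,\lambda\qquad\text{for } w\in[0,1]^n,\ \sum_jw_j\le\theta n,\ \theta\le1.\tag{1}$$

**Bands.** Under the assumptions of Theorem 1.3, define
$$\varepsilon_k=(3/4)^kL^3/\sqrt d,\qquad\varepsilon_{\min}=L^{30}\big(d/(np)+\gamma\big).$$
There are $O(L)$ scales $\varepsilon=\varepsilon_k\ge\varepsilon_{\min}$. At each one, put
$$h=L^{20}\varepsilon,\qquad q=\mathbb P(|u-t|\le h),\qquad f=q/(2h).$$
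Then $f\asymp\psi(t)\gtrsim p$ and $nq\gtrsim L^{50}d$.

Let $\varphi$ be the ramp that equals $0$ below $-h$, equals $1$ above $h$, and is linear in between. For $i\ne j$ set
$$m_{ij}=\sqrt d\langle x_i,x_j\rangle-t,\qquad K_{ij}=\frac{\mathbf 1\{|m_{ij}|\le h\}}q,\qquad N_{ij}=\frac{A^\circ_{ij}-\varphi(m_{ij})}f,$$
with $K_{ii}=N_{ii}=0$. Note that $|N_{ij}|\le hK_{ij}$. Call $V\in\mathbb R^{n\times d}$ *tangent* if its rows satisfy $V_i\perp x_i$.

**Lemma 4.2.** *There is a universal $\beta_0>0$ such that, with probability $1-o(1)$, the following hold at all these scales.*

*(a) For every $i$, $\sum_jK_{ij}\le2n$, and $O(nfL^5\varepsilon)$ indices $j$ satisfy $\big||m_{ij}|-h\big|\le3L^5\varepsilon$.*

*(b) For every $i$ and every $J$ with $\sum_{j\notin J}K_{ij}\le\beta_0n$,*
$$\Big\|\frac dn\sum_{j\in J}K_{ij}P_ix_jx_j^\top P_i-P_i\Big\|\le\frac1{100}.$$

*(c) $\|K-\mathbf 1\mathbf 1^\top\|\le L^4n/\sqrt d$.*

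*(d) For all $v\in\mathbb R^n$ and tangent $\Gamma$,*
$$\Big|\sum_{i,j}v_jN_{ij}\sqrt d\langle\Gamma_i,x_j\rangle\Big|\lesssim L^{-2}\varepsilon n\|v\|\|\Gamma\|_F.$$

*(e) For all tangent $\Gamma,V$,*
$$\Big|\sum_{i,j}(K_{ij}-1)\,d\,\langle\Gamma_i,x_j\rangle\langle x_i,V_j\rangle\Big|\lesssim L^{-2}n\|\Gamma\|_F\|V\|_F.$$

In Sections 5–7 we condition on these events. They are rotation invariant, so the analysis may realign $X$ freely.

## 5 Algorithmic framework and results

The algorithm maintains a shrinking vertex set $T$. It uses a small constant $\beta$ and large constants $C_1,C_2,\Lambda$. Put $\omega_k=\Lambda^{k+1}L\varepsilon_0$.

**Algorithm 5.1 (Robust embedding).** Run Algorithm 6.2 to obtain $T$ and unit vectors $(y_i)_{i\in T}$. For $k=0,1,\dots$, as long as $\varepsilon=\varepsilon_k\ge\varepsilon_{\min}$, do the following.

1. **Vote.** For $i,j\in T$ compute
$$r_{ij}=\frac{A_{ij}-\varphi(\sqrt d\langle y_i,y_j\rangle-t)}f,\qquad g_{ij}=\sqrt d\,r_{ij}(I-y_iy_i^\top)y_j.$$
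Let $\mathbf G$ be the matrix with $d\times1$ blocks $g_{ij}$.
2. **Trim.** Run Algorithm 7.2 with $\Theta=C_1\varepsilon n/\sqrt\beta$. It may shrink $T$, and it returns voters $J\subseteq T$ with $\|\mathbf G_{T\times J}\|\le2\Theta$.
3. **Average.** Let $\mathbf s$ have rows $s_i=\frac1{2n}\sum_{j\in J}g_{ij}$ for $i\in T$. Obtain $\bar{\mathbf s}$ by setting to zero all singular values of $\mathbf s$ above $C_2\omega_k\sqrt\lambda$.
4. **Move.** Replace $y_i$ by $y_i+\bar s_i$, scaled to unit length.

Output the $y_i$, using arbitrary unit vectors outside $T$. A zero vector is always normalized arbitrarily.

**Bookkeeping.** The analysis maintains a growing set $\mathcal B$ of *marked* vertices, unknown to the algorithm. Initially it consists of $Q$ and the at most $n/L$ vertices incident to more than $L\gamma np$ of the other changed pairs. Put $S=T\setminus\mathcal B$.

A deletion from $T$ is *sound* if, given the past, it removes a marked vertex with probability at least a universal $c>0$. We are in *state $k$* if, after alignment, $U=X_S-Y_S$ satisfies
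$$\|U\|_F\le\varepsilon_k\sqrt n,\qquad\|U\|\le\omega_k\sqrt\lambda.$$

Choose $\theta\in(0,1)$ with $\Lambda^\theta(3/4)^{1-\theta}=1$. A weighted geometric mean gives
$$\min\{\omega_k,\sqrt d\,\varepsilon_k\}\lesssim L^4d^{-\theta/2}.\tag{2}$$
Thus $\|U\|/\sqrt\lambda$ is below any required power of $1/L$ if $C_0$ is large.

The next two theorems hold as long as $|S|\ge(1-\eta_1)n$, for a small constant $\eta_1$. By (1), $X_S$ then meets the hypotheses of Lemmas 3.2 and 3.3. We choose $\eta_1$ after $\beta$ and $C_1$, then $\eta_0$, and $C_0$ last.

**Theorem 5.2 (Initialization).** *Algorithm 6.2 makes only sound deletions. It reaches state $0$ after at most $n/L^2$ further vertices are marked.*

**Theorem 5.3 (Boosting).** *Outside an event of probability $e^{-\Omega(n)}$, a round started in state $k$ makes only sound deletions. It reaches state $k+1$ after $O(n/L^2)$ further vertices are marked.*

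*Proof of Theorem 1.3.* Stop the analysis if the number of deletions reaches $m=C(\eta+1/L)n$, for a large constant $C$. Until then $|\mathcal B|\le\eta n+O(n/L)$ and $|S|\ge(1-\eta_1)n$, so both theorems apply inductively.

By a Chernoff bound, $m$ sound deletions remove at least $cm/2$ marked vertices except with probability $e^{-\Omega(n/L)}$. For large $C$ this exceeds $|\mathcal B|$. So with probability $1-o(1)$ the analysis is never stopped, and the algorithm ends in a state with $\varepsilon_k<\varepsilon_{\min}$. By Markov's inequality, all but $n/L^2$ vertices of $S$ have error at most $L\varepsilon_{\min}$.

The algorithm solves one semidefinite program and computes polynomially many singular value decompositions. ∎

## 6 Robust initialization

### 6.1 Estimating the Gram matrix

Consider the following convex constraints on $z\in[0,1]^n$ and symmetric matrices $\zeta,Z$:
$$\zeta\succeq zz^\top,\quad\zeta_{ii}=z_i,\quad\sum_iz_i\ge(1-\eta)n,\quad0\preceq Z\preceq2\lambda I,\quad Z_{ii}\le1.\tag{3}$$
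With $H=[n]\setminus Q$, the intended solution is $z=\mathbf 1_H$, $\zeta=zz^\top$, $Z=\zeta\circ XX^\top$.

*Proof of Theorem 1.5.* Let $\ell=\sqrt{2\log(8/(\bar\gamma p))}$. Introduce a matrix $E$ with zero diagonal. Require the entries of $\kappa\sqrt d\,E$ to lie in $[-1,1]$ and to have absolute sum at most $\bar\gamma n^2p$. Output any solution of (3) that also satisfies
$$\|\zeta\circ W-Z-E\|\le\nu\lambda,\qquad\sum_{i\ne j}(\sqrt d\,|Z_{ij}|-\ell)_+\le\bar\gamma n^2p.\tag{4}$$

*Feasibility.* For $XX^\top$, the last sum has mean at most $\bar\gamma n^2p/4$. Its variance is $O(\bar\gamma n^2p)$, because inner products of distinct pairs are pairwise independent. So $XX^\top$ satisfies the second inequality with probability $1-o(1)$. By Lemma 4.1(a), the intended solution with $E=\zeta\circ(W-W^\circ)$ is feasible.

*Accuracy.* For any solution, let $D=(\zeta\circ XX^\top-Z)_{HH}$. It is a difference of positive semidefinite matrices of trace at most $n$, so its nuclear norm is at most $2n$. By (4) and Schur's inequality, $D=R+E'$, where $\|R\|\le2\nu\lambda$ and $E'=(E-\zeta\circ(W-W^\circ))_{HH}$.

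The entries of $\kappa\sqrt d\,E'$ have magnitude at most $2$ and absolute sum at most $2\bar\gamma n^2p$. The off-diagonal numbers $\sqrt d|D_{ij}|$ exceed $2\ell$ by at most $2\bar\gamma n^2p$ in total. Hence
$$\|D\|_F^2\le4\nu\lambda n+\frac{4(\ell+1)\bar\gamma n^2p}{\kappa d}\lesssim\bar\gamma\sqrt{\log(e/\bar\gamma)}\,n\lambda.$$

Every row of $Z$ and of $XX^\top$ has squared norm at most $2\lambda$. So rows and columns in $Q$ contribute $O(\eta n\lambda)$ to the error. Also, (3) gives $(1-\zeta_{ij})^2\lesssim(1-z_i)+(1-z_j)$, whence $\|XX^\top-\zeta\circ XX^\top\|_F^2\lesssim\eta n\lambda$. Finally, $\|XX^\top\|_F^2\ge n\lambda$. ∎

### 6.2 A guarantee in operator norm

We return to the setting of Theorem 1.3. Enlarge $Q$ to the initial marked set, so $|Q|\le2\eta_0n$, and let $H$ be its complement. Each row of $(A-A^\circ)_{HH}$ has at most $L\gamma np$ nonzero entries. Since $\gamma\le1/d$,
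$$\|(W-XX^\top)_{HH}\|\le2\nu\lambda.\tag{5}$$

Solve (3), with $2\eta_0$ in place of $\eta$, together with $\|\zeta\circ W-Z\|\le2\nu\lambda$. Require also a degree-4 pseudo-expectation over $Y\in\mathbb R^{n\times d}$ such that
$$Z=\tilde{\mathbb E}\,YY^\top,\qquad\tilde{\mathbb E}\|y_i\|^4\le1,\qquad\big[\tilde{\mathbb E}\langle\Phi(y_i),\Phi(y_j)\rangle\big]_{i,j}\preceq C_*\frac n{d^2}I.\tag{6}$$
The point mass at $y_i=x_i\mathbf 1\{i\in H\}$ is feasible, by (5) and Lemma 4.1(c).

**Lemma 6.1.** *Every solution satisfies $\|Z-XX^\top\|\lesssim(\eta_0^{1/4}+\nu)\lambda$.*

*Proof.* Fix a unit vector $v\in\mathbb R^Q$. Put $w=Y_Q^\top v$, $a=\|Y_Q\|_F^2/d$ and $\Psi=\sum_{j\in Q}\Phi(y_j)$. In each inequality below, the difference of the two sides is a sum of squares of degree at most 4:
$$\|w\|^4=(v^\top Y_Qw)^2\le\|Y_Qw\|^2=a\|w\|^2+\langle\Psi,ww^\top\rangle\le a^2+\|\Psi\|_F^2+\tfrac12\|w\|^4.$$
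By (6), $\tilde{\mathbb E}\|w\|^4\lesssim\eta_0\lambda^2$. Hence $\|Z_{QQ}\|\lesssim\sqrt{\eta_0}\,\lambda$.

By (5) and Schur's inequality, $Z_{HH}$ is within $4\nu\lambda$ of $(\zeta\circ XX^\top)_{HH}$. The matrix $\zeta-zz^\top$ is positive semidefinite with diagonal at most $1-z_i$. Schur's inequality and (1) therefore give
$$\|(\zeta-zz^\top)\circ XX^\top\|\le\Big\|\sum_i(1-z_i)x_ix_i^\top\Big\|\lesssim\sqrt{\eta_0}\,\lambda.$$
Also by (1), $\|zz^\top\circ XX^\top-XX^\top\|\lesssim\eta_0^{1/4}\lambda$. This proves the claim on $H\times H$.

For the remaining blocks, use $\|Z_{HQ}\|^2\le\|Z_{HH}\|\|Z_{QQ}\|$ and $\|X_Q\|^2\lesssim\sqrt{\eta_0}\,\lambda$. ∎

### 6.3 Filtering

Fix a small constant $\alpha$, and take $\eta_0$ so small that $\|Z-XX^\top\|\le\alpha\lambda$. To *filter by* a symmetric matrix, take a unit eigenvector $v$ whose eigenvalue has the largest magnitude, and delete one vertex $i$ from $T$, chosen with probability $v_i^2$.

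**Algorithm 6.2 (Initialization).** Compute $Z$ as in Section 6.2 and set $T=[n]$.

1. While $\|(W-Z)_{TT}\|>4\alpha\lambda$, filter by $(W-Z)_{TT}$.
2. Write $W_{TT}=YY^\top+R$, where $YY^\top$ is the part belonging to the $d$ largest eigenvalues. If $\|R\|>8\nu\lambda$, filter by $R$ and repeat this step.
3. Return $T$ and the normalized rows of $Y$.

*Proof of Theorem 5.2.* Step 1 is sound by (5) and Lemma 3.1. Afterwards $\|(W-XX^\top)_{TT}\|\le5\alpha\lambda$. By Weyl's inequality, step 2 is well defined, with $\|Y\|\le2\sqrt\lambda$ and $\sigma:=\|R\|\le5\alpha\lambda$.

By (5) and Lemma 3.2, the aligned error $U=X_S-Y_S$ satisfies
$$\|U\|\lesssim(\sigma+\nu\lambda)/\sqrt\lambda.\tag{7}$$
Suppose $\sigma>8\nu\lambda$, and let $v$ be the eigenvector used for filtering. Since $Y^\top v=0$, we have $\|Y_S^\top v_S\|\le2\sqrt\lambda\|v_Q\|$. Hence
$$\begin{aligned}
\sigma&\le|v_S^\top R_{SS}v_S|+2\sigma\|v_Q\|\\
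&\le2\nu\lambda+\|U\|\big(2\|Y_S^\top v_S\|+\|U\|\big)+2\sigma\|v_Q\|\\
&\le\sigma/4+C\sigma\|v_Q\|+C\alpha\sigma.
\end{aligned}$$
For small $\alpha$ this forces $\|v_Q\|\gtrsim1$, so the deletion is sound.

At termination, (7) gives $\|U\|\lesssim\nu\sqrt\lambda$, and therefore $\|U\|_F\lesssim\nu\sqrt n$. Since $\nu\le2\varepsilon_0/L$, Lemma 3.3 with $\varepsilon=\varepsilon_0$ and $\omega=L\varepsilon_0$ yields state $0$. ∎

## 7 Robust boosting

Fix a round started in state $k$. Let $S_0$ be the set $S$ at its start and let $U=X_{S_0}-Y_{S_0}$, so $X_{S_0}^\top U$ is symmetric. Put $\varepsilon=\varepsilon_k$, $\delta=L\varepsilon$ and $V_i=P_iU_i$. Note that $\sqrt d\,\delta\le L^4$.

### 7.1 Votes between unmarked vertices

**Lemma 7.1.** *After marking $O(n/L^2)$ vertices, the following hold.*

*(a) For all $v\in\mathbb R^S$ and all $\Gamma$ with rows $\Gamma_i\perp y_i$,*
$$\sum_{i,j\in S}v_j\langle\Gamma_i,g_{ij}\rangle=d\sum_{i,j\in S}v_j\big(K_{ij}\langle V_i,x_j\rangle+\langle x_i,V_j\rangle\big)\langle P_i\Gamma_i,x_j\rangle+O\Big(\frac{\varepsilon n}L\Big)\|v\|\|\Gamma\|_F.$$

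*(b) After at most $\beta n$ of its columns are omitted, $\mathbf G_{S\times S}$ has norm at most $\Theta$.*

*Proof.* Call a term *negligible* if it is within the error bound in (a). Sums run over distinct unmarked vertices. First mark every $i$ with $\|U_i\|>\delta$. Put
$$\Delta_{ij}=\sqrt d\big(\langle U_i,x_j\rangle+\langle x_i,U_j\rangle-\langle U_i,U_j\rangle\big),\qquad b_{ij}=\sqrt d\langle\Gamma_i,y_j\rangle.$$
Then $\sqrt d\langle y_i,y_j\rangle-t=m_{ij}-\Delta_{ij}$ and $\langle\Gamma_i,g_{ij}\rangle=r_{ij}b_{ij}$. Define the remainder $\rho$ by
$$r_{ij}=N_{ij}+K_{ij}\Delta_{ij}+\rho_{ij}+(A_{ij}-A^\circ_{ij})/f.\tag{8}$$

**Step 1: the last two terms.** Suppose a symmetric matrix $M$ has at most $m$ nonzero entries per row, where $m\ge d$, and squared row norms at most $mw^2$. By Lemma 4.1(b) and $\sqrt d\|U_j\|\le L^4$, the sum of $b_{ij}^2$ over any $m$ indices $j$ is $O(L^8m)\|\Gamma_i\|^2$. Cauchy–Schwarz gives
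$$\Big|\sum v_jM_{ij}b_{ij}\Big|\lesssim L^4mw\,\|v\|\|\Gamma\|_F.\tag{9}$$
Taking $m=d+L\gamma np$ and $w=1/f$ shows that the last term of (8) is negligible, since $\varepsilon\ge\varepsilon_{\min}$.

The remainder satisfies $|\rho_{ij}|\le|\Delta_{ij}|/(2hf)$, and it vanishes unless $\big||m_{ij}|-h\big|\le|\Delta_{ij}|$. Call a pair *exceptional* if $\sqrt d|\langle U_i,x_j\rangle|$ or $\sqrt d|\langle U_j,x_i\rangle|$ exceeds $L^5\varepsilon$. We always have $\sqrt d|\langle U_i,U_j\rangle|\le L^5\varepsilon$. By Lemma 4.1(b), there are $O(nd)$ exceptional pairs, and $\sum\Delta_{ij}^2\lesssim nd\delta^2$ over them. All other pairs have $|\Delta_{ij}|\le3L^5\varepsilon$.

Put $m_0=nfL^5\varepsilon$. By Lemma 4.2(a), $\rho$ has $O(nm_0)$ nonzero entries and $\|\rho\|_F^2\lesssim nm_0/(L^{15}f)^2$. After marking $O(n/L^2)$ vertices, (9) applies with $m=L^2m_0$ and $w=1/(L^{15}f)$. Here $L^4mw=\varepsilon n/L^4$, so $\rho$ is negligible.

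**Step 2: second-order terms.** Let $\xi_i=\frac dn\|\sum_jK_{ij}U_jU_j^\top\|$. Split $K_{ij}=1+(K_{ij}-1)$ and bound the second part in Frobenius norm. By (2) and Lemma 4.2(c),
$$\frac1n\sum_i\xi_i\le\frac{\|U\|^2}\lambda+d\delta^2\,\frac{\|K-\mathbf 1\mathbf 1^\top\|}n\le L^{-102}.$$
Mark the vertices with $\xi_i>L^{-100}$.

Put $a_{ij}=\sqrt d\langle V_i,x_j\rangle$ and $b'_{ij}=\sqrt d\langle P_i\Gamma_i,x_j\rangle$. We have $\langle U_i,x_i\rangle=\|U_i\|^2/2$ and $\langle\Gamma_i,x_i\rangle=\langle\Gamma_i,U_i\rangle$. Therefore
$$\begin{aligned}
e_{ij}&:=\Delta_{ij}-a_{ij}-a_{ji}=\tfrac12\sqrt d\langle x_i,x_j\rangle(\|U_i\|^2+\|U_j\|^2)-\sqrt d\langle U_i,U_j\rangle,\\
b''_{ij}&:=b_{ij}-b'_{ij}=\sqrt d\langle x_i,x_j\rangle\langle\Gamma_i,U_i\rangle-\sqrt d\langle\Gamma_i,U_j\rangle.
\end{aligned}$$
On the support of $K$ we have $\sqrt d|\langle x_i,x_j\rangle|\le2\sqrt L$. With Lemma 4.2(a,b), this gives, for every $i\in S$,
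$$\sum_jK_{ij}e_{ij}^2\lesssim\frac{n\delta^2}{L^{100}},\qquad\sum_jK_{ij}(b''_{ij})^2\lesssim\frac{n\|\Gamma_i\|^2}{L^{100}},\qquad\sum_jK_{ij}(b'_{ij})^2\le2n\|\Gamma_i\|^2.\tag{10}$$
Likewise $\sum_jK_{ij}a_{ij}^2\le2n\|U_i\|^2$. So the numbers $c_j=\sum_iK_{ij}\Delta_{ij}^2$ have sum $O(n^2\varepsilon^2)$. Mark every $j$ with $c_j>L^2n\varepsilon^2$.

For any arrays $M,M'$, Cauchy–Schwarz gives
$$\Big|\sum v_jK_{ij}M_{ij}M'_{ij}\Big|\le\|v\|\Big(\max_j\sum_iK_{ij}M_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}K_{ij}(M'_{ij})^2\Big)^{1/2}.\tag{11}$$
By (10), (11), the symmetry of $e$, and $|N_{ij}|\le hK_{ij}$, the contributions of $(N_{ij}+K_{ij}\Delta_{ij})b''_{ij}$ and $K_{ij}e_{ij}b'_{ij}$ are negligible.

**Step 3: the main terms.** The contribution of $N_{ij}b'_{ij}$ is negligible by Lemma 4.2(d). Thus
$$\sum v_j\langle\Gamma_i,g_{ij}\rangle=\sum v_jK_{ij}\Delta_{ij}b'_{ij}+\text{negligible}.\tag{12}$$
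All but $\beta n$ columns have $c_j\lesssim n\varepsilon^2/\beta$. Since $g_{ij}\perp y_i$, equations (10)–(12) prove (b) for a large enough $C_1$.

For (a), replace $\Delta_{ij}$ by $a_{ij}+a_{ji}$ in (12). The tangent matrix with rows $v_jV_j$ has Frobenius norm at most $\delta\|v\|$. By Lemma 4.2(e), replacing $K_{ij}a_{ji}$ by $a_{ji}$ is a negligible change. ∎

### 7.2 Choosing the voters

The columns omitted in Lemma 7.1(b) change from round to round, so we cannot afford to delete them permanently. The next procedure removes voters temporarily, and deletes a vertex only when that fails.

**Algorithm 7.2 (Trim).**

1. Set $J=T$. Repeat at most $\lceil128\beta n\rceil$ times:
   - If $\|\mathbf G_{T\times J}\|\le2\Theta$, return $J$.
   - Otherwise record a top singular pair $(\Gamma,v)$, and remove one column $j$ from $J$, chosen with probability $v_j^2$.
2. Pick one of the pairs just recorded, uniformly at random. Delete one vertex $i$ from $T$, chosen with probability $\|\Gamma_i\|^2$. Go back to step 1.

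**Lemma 7.3.** *Outside an event of probability $e^{-\Omega(n)}$, every deletion from $T$ is sound.*

*Proof.* Call a row bad if its vertex is marked. Call a column bad if it is marked or omitted in Lemma 7.1(b). There are at most $2\beta n$ bad columns, provided $\eta_1\le\beta$.

An iteration in which $v$ has squared mass at least $1/16$ on bad columns removes one with probability at least $1/16$. By a Chernoff bound, a pass through step 1 has at most $64\beta n$ such iterations, except with probability $e^{-\Omega(n)}$.

If the pass does not return, Lemma 3.1 shows that at least half of the recorded $\Gamma$ have squared mass at least $1/16$ on marked vertices. Step 2 then removes a marked vertex with probability at least $1/32$. Take a union bound over the at most $n$ passes. ∎

### 7.3 Contraction

*Proof of Theorem 5.3.* Soundness is Lemma 7.3. Let $J'=J\cap S$, which omits at most $130\beta n$ vertices. Take $130\beta\le\beta_0/2$. By Lemma 4.2(c), only $O(nL^8/d)$ vertices $i$ have $\sum_{j\notin J'}K_{ij}>\beta_0n$. Keep $J'$ fixed, mark these vertices, and restrict all comparisons below to the remaining rows.

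Write $\approx$ for equality up to Frobenius error $o(\varepsilon\sqrt n)$. The voters in $J\setminus J'$ contribute at most
$$\frac{2\Theta\sqrt{\eta_1n}}{2n}=C_1\sqrt{\eta_1/\beta}\;\varepsilon\sqrt n\tag{13}$$
to $\mathbf s$ in Frobenius norm. For the other voters, apply Lemma 7.1(a) with $v=\mathbf 1_{J'}$. Their contribution to $2\mathbf s$ is $\approx$ the matrix with rows $(I-y_iy_i^\top)w_i$, where
$$w_i=\Big(\frac dn\sum_{j\in J'}K_{ij}P_ix_jx_j^\top P_i\Big)V_i+P_iMx_i,\qquad M=\frac1\lambda\sum_{j\in J'}x_jV_j^\top.$$
We simplify this in four steps.

- By Lemma 4.2(b), the first summand is within $\|V_i\|/100$ of $V_i$. Also $V\approx U$.
- We have $\operatorname{tr}M=0$ and $\|M\|_F\lesssim\varepsilon\sqrt d$. Lemma 4.1(c) gives $\sum_i(x_i^\top Mx_i)^2\lesssim n\varepsilon^2/d$, so we may drop $P_i$ from the second summand.
- Since $w_i\perp x_i$, we have $|\langle y_i,w_i\rangle|\le\delta\|w_i\|$. So we may drop $I-y_iy_i^\top$.
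- By (1), replacing $M^\top$ by $U^\top X_{S_0}/\lambda$ changes the result by $(O(\beta^{1/4})+o(1))\varepsilon\sqrt n$. By alignment, $U^\top X_{S_0}=X_{S_0}^\top U$.

Choose $\beta$ small, and then $\eta_1$ small in (13). We obtain
$$\|\mathbf s-\mathbf s^*\|_F\le0.05\,\varepsilon\sqrt n,\qquad\mathbf s^*=\tfrac12\big(I+X_{S_0}X_{S_0}^\top/\lambda\big)U.$$

Next, $\bar{\mathbf s}=\mathbf s(I-\Pi)$ for an orthogonal projection $\Pi$ on $\mathbb R^d$. Over all rows of $T$ we have $\|\mathbf s\|_F\le\Theta/\sqrt n$, so
$$\sqrt{\operatorname{rank}\Pi}\le\frac{\Theta}{C_2\omega_k\sqrt{\lambda n}}.$$
Since $\|\mathbf s^*\|\le2\omega_k\sqrt\lambda$, it follows that $\|\mathbf s^*\Pi\|_F\le0.05\,\varepsilon\sqrt n$ for large $C_2$. Hence $\|\bar{\mathbf s}-\mathbf s^*\|_F\le0.1\,\varepsilon\sqrt n$.

Finally, $U-\mathbf s^*=\frac12(I-X_{S_0}X_{S_0}^\top/\lambda)U$ has Frobenius norm at most $\frac12\varepsilon\sqrt n$. Therefore
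$$\|U-\bar{\mathbf s}\|_F\le0.6\,\varepsilon\sqrt n=0.8\,\varepsilon_{k+1}\sqrt n,\qquad\|U-\bar{\mathbf s}\|\le(1+C_2)\omega_k\sqrt\lambda.$$
Lemma 3.3 applies by (2). It gives state $k+1$ if $\Lambda$ is a large enough multiple of $C_2$. ∎

## 8 Lower bound

*Proof of Theorem 1.4.* Let $\varepsilon=\max\{d/(np),\gamma\}/L^3$. Draw independent uniform points $z_i$, and draw each $x_i$ uniformly from the spherical cap of Euclidean radius $\varepsilon$ around $z_i$. The $x_i$ are independent and uniform. Reveal the $z_i$ to the estimator, and let $A^z$ be their geometric graph.

We have
$$\langle x_i,x_j\rangle-\langle z_i,z_j\rangle=\langle x_i-z_i,z_j\rangle+\langle x_i,x_j-z_j\rangle.$$
Each term pairs a vector of norm at most $\varepsilon$ with an independent uniform vector. So each is $O(\varepsilon\sqrt{L/d})$ except with probability $n^{-10}$. It follows that
$$\mathbb P(A^\circ_{ij}\ne A^z_{ij})\lesssim\psi(t)\sqrt L\,\varepsilon\lesssim pL\varepsilon.\tag{14}$$

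Fix $z$ and a candidate output $y$. Say that $y$ *succeeds* if, for some $O$, at least $n/100$ vertices have $\|y_i-Ox_i\|\le\varepsilon/8$. The orthogonal group has an $\varepsilon/8$-net in operator norm of size $(24/\varepsilon)^{d^2}$. A cap of radius $\varepsilon/4$ has at most $2^{-d}$ times the measure of a cap of radius $\varepsilon$. Hence, given $z$, a fixed $y$ succeeds with probability at most
$$(24/\varepsilon)^{d^2}\,2^n\,2^{-dn/100}\le e^{-cnd}.\tag{15}$$

If $\gamma\le d/(np)$, the adversary does nothing. The probability in (14) is $O(d/(nL^2))$, so subadditivity of entropy gives $H(A^\circ\mid z)\lesssim nd/L$. By Fano's inequality and (15), any estimator succeeds with probability at most $(H(A^\circ\mid z)+\log2)/(cnd)=o(1)$.

If $\gamma>d/(np)$, the adversary samples $z$ given $X$ and presents $A^z$ whenever its budget allows. By (14) and Markov's inequality, this happens with probability $1-o(1)$. On that event the estimator's input is a function of $z$ alone, and (15) applies. ∎

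## Appendix A. Proofs of the statistical properties

### A.1 Standard facts

**Covariance** [Ver18, Theorem 4.6.1]. Let a matrix have $m$ independent isotropic $O(1)$-subgaussian rows in $\mathbb R^d$. With probability $1-2e^{-s^2}$, its singular values lie in $\sqrt m\pm C(\sqrt d+s)$. This applies to the rows $\sqrt d\,x_j$.

**Matrix Chernoff** [Tro15]. Let $S_j$ be independent positive semidefinite matrices of dimension at most $n^2$, with $\|S_j\|\le R$. With probability $1-n^{-10}$, we have $\|\sum S_j\|\lesssim\|\sum\mathbb ES_j\|+LR$.

**Rudelson's inequality** [Rud99]. For $n$ independent positive semidefinite operators of rank at most $n$ on a separable Hilbert space,
$$\mathbb E\Big\|\sum S_j\Big\|\lesssim\Big\|\sum\mathbb ES_j\Big\|+L\,\mathbb E\max_j\|S_j\|.$$
The ambient dimension is irrelevant. After symmetrization, the matrix Khintchine inequality is applied on the span of the ranges, which has dimension at most $n^2$. It bounds the expected deviation by $C(L\,\mathbb E\max\|S_j\|\cdot\mathbb E\|\sum S_j\|)^{1/2}$.

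**Spherical harmonics** [DX13]. For a function $g$ on the sphere, let $g_k$ be its degree-$k$ harmonic component, taken entrywise. A kernel $F(u)$ acts on degree $k$ by the scalar $\mu_k(F)=\mathbb E[F(u)\mathsf P_k(u/\sqrt d)]$. Here $\mathsf P_k(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,w)^k$, where $w$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. In particular,
$$|\mathsf P_k(s)|\lesssim(s^2+1/d)^{\min(k,3)/2}.\tag{16}$$
If $g$ is harmonic of degree $k$, then $xg(x)$ has components only in degrees $k\pm1$. The lower one has squared $L^2$ norm
$$\frac k{2k+d-2}\,\|g\|^2.\tag{17}$$

### A.2 Kernel matrices

**Lemma A.1.** *Let $F(x,x')$ be a matrix-valued kernel with both dimensions at most $d$, and let $\mathcal F$ be its integral operator. Suppose that everywhere*
$$\|F\|\le R,\qquad\|\mathbb E_{x'}FF^\top\|\le\sigma^2,\qquad\|\mathbb E_xF^\top F\|\le\sigma^2.$$
*Let $\mathbf F$ have blocks $F(x_i,x_j)$ for $i\ne j$ and zero diagonal blocks. Then*
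$$\mathbb E\|\mathbf F\|\lesssim n\|\mathcal F\|+\sqrt{nL}\,\sigma+LR.$$

*Proof.* For a uniformly random $I\subseteq[n]$, we have $\mathbf F=4\,\mathbb E_I\mathbf F_{I\times I^c}$, padding with zeros. It therefore suffices to bound $\mathbf F'=[F(x_i,x'_j)]_{i,j\le n}$ for an independent sample $(x'_j)$.

Let $B(x)=[F(x,x'_j)]_j$. Rudelson's inequality, applied given $(x'_j)$, yields
$$\mathbb E\|\mathbf F'\|^2\lesssim n\,\mathbb E\big\|\mathbb E_xB(x)^\top B(x)\big\|+L\,\mathbb E\max_i\|B(x_i)\|^2.$$
The last expectation is $O(n\sigma^2+LR^2)$ by matrix Chernoff.

The matrix $\mathbb E_xB^\top B$ is the Gram matrix of the operators $D_j:v\mapsto F(\cdot,x'_j)v$, so its norm is $\|\sum_jD_jD_j^*\|$. We have $\mathbb ED_jD_j^*=\mathcal F\mathcal F^*$ and $\|D_j\|\le\sigma$. Rudelson's inequality bounds the expected norm by $O(n\|\mathcal F\|^2+L\sigma^2)$. ∎

### A.3 Proof of Lemma 4.1

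(a) Take $F=\mathbf 1\{u\ge t\}-p-\kappa u$. Then $\mu_0=\mu_1=0$, and (16) gives $\|\mathcal F\|\lesssim pL/d$. We may take $\sigma^2=p$ and $R=1+\kappa\sqrt d$. Lemma A.1 gives $\mathbb E\|W^\circ-XX^\top\|\lesssim\nu\lambda/L$, the diagonal contributing only $O(1)$. Apply Markov's inequality. The second claim is the covariance bound.

(b) Apply the covariance bound with $s=C\sqrt{|J|L}$ and take a union bound over $J$.

(c) We have $\|\Phi(x)\|_F\le1$ and $\mathbb E\langle\Phi(x),M\rangle^2\le2\|M\|_F^2/d^2$. Apply matrix Chernoff. ∎

### A.4 Proof of Lemma 4.2

There are $O(L)$ scales, so failure probability $O(L^{-2})$ at each one suffices.

(a) Given $x_i$, the two underlying counts are binomial, with means of order $nq$ and $nfL^5\varepsilon$. Both exceed $d$. Apply Chernoff bounds.

(b) Condition on $x_i$ and all $\langle x_i,x_j\rangle$. With probability $1-n^{-10}$, the band contains $m=(1+o(1))nq\gg d$ indices $j$. For them, the vectors $P_ix_j$ have norm $1-o(1)$ and independent uniform directions in $x_i^\perp$.

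For a fixed subset of at least $m/2$ of these indices, the average of $d\,P_ix_jx_j^\top P_i$ is within $1/300$ of $P_i$, except with probability $e^{-cm}$. For small $\beta_0$, at most $e^{cm/2}$ subsets omit at most $2\beta_0m$ indices. The size of each such subset is $(1\pm3\beta_0)nq$. A union bound finishes the proof.

For (c)–(e), Lemma A.1 and Markov's inequality give, with the required probability,
$$\|\mathbf F\|\lesssim L^3\big(n\|\mathcal F\|+\sqrt n\,\sigma+R\big).\tag{18}$$
We use $K$ and $N$ also for the underlying kernels, and recall that $nq\gtrsim L^{50}d$. By (16), $|\mu_k(K)|\lesssim(L/d)^{\min(k,3)/2}$, and $\mu_0(K)=1$.

(c) For $F=K-1$ we have $\|\mathcal F\|\lesssim\sqrt{L/d}$, and we may take $\sigma^2=R=1/q$. Apply (18).

(d) Take $F=\sqrt d\,N\,P_xx'$, where $P_x=I-xx^\top$. Then $\sigma^2\lesssim dh^2/q$ and $R\lesssim\sqrt d\,h/q$.

The function $N$ is odd in $u-t$, and $\psi$ varies by a factor $1+O(h\sqrt L)$ on the band. Together with (16), this gives
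$$|\mu_0(N)|\lesssim h^2\sqrt L,\qquad|\mu_1(N)|\lesssim h^2L/\sqrt d,\qquad|\mu_k(N)|\lesssim hL/d\quad(k\ge2).$$
For a scalar function $v$, the function $xv(x)$ has $L^2$ norm $\|v\|$, and its mean has norm at most $\|v\|/\sqrt d$. Hence $\|\mathcal F\|\lesssim h^2L+hL/\sqrt d\le\varepsilon/L^5$. Also $\sqrt n\,\sigma+R\lesssim\varepsilon n/L^5$. Apply (18).

(e) Take $F=d(K-1)P_xx'x^\top P_{x'}$. By rotational symmetry $\sigma^2\lesssim d/q$, and $R\le d/q$. So $\sqrt n\,\sigma+R\lesssim n/L^{25}$. It remains to bound $\|\mathcal F\|$.

Let $\Gamma(x),V(x)\perp x$ be vector fields of unit $L^2$ norm. Put $G(x)=\Gamma(x)x^\top$ and $G'(x)=xV(x)^\top$. Then
$$\langle\Gamma,\mathcal FV\rangle=d\sum_{k\ge1}\mu_k(K)\langle G_k,G'_k\rangle.$$
The terms with $k\ge3$ contribute $O(L^{3/2}/\sqrt d)$.

By tangency, $G'$ is pointwise orthogonal to every field of the form $w(x)x^\top$, and $G$ is pointwise orthogonal to every $xw(x)^\top$. By (17), for $k=1,2$,
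$$G_k=\Gamma_{k-1}x^\top+E_k,\qquad G'_k=xV_{k-1}^\top+E'_k,$$
where $E_k,E'_k$ have $L^2$ norm $O(d^{-1/2})$. Thus
$$\langle G_2,G'_2\rangle=\langle G_2,G'\rangle=\langle E_2,G'\rangle=O(d^{-1/2}).$$
The fields $\Gamma_0x^\top$ and $xV_0^\top$ have degree exactly one, so $\langle\Gamma_0x^\top,G'_1\rangle=\langle G_1,xV_0^\top\rangle=0$. Expanding gives
$$\langle G_1,G'_1\rangle=-\langle\Gamma_0,V_0\rangle/d+\langle E_1,E'_1\rangle=O(1/d).$$
Altogether $\|\mathcal F\|\lesssim L^{3/2}/\sqrt d$, and (18) proves the claim. ∎
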